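# The Waterbed Cost of a Harmonic: Sharp Bode-like Inequalities and the Quasiperiodic Disturbance Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasiperiodic disturbance observer rejects harmonics by placing open-loop poles on or near the stability boundary. Its Bode-like sensitivity integrals are the same however many harmonics are rejected. This paper asks whether those poles are really free, and shows that they are not. Measure the logarithmic attenuation from the sensitivity peak, and weight it by the group delay of an all-pass function that carries the closed-loop poles and delays. Its integral is then at least $2\pi\ln2$ per open-loop pole on the boundary, plus an explicit amount for every other pole. This holds for all stable rational loops, and for time-delay loops with bounded sensitivity that admit such an all-pass function. In discrete time, all cases of equality are determined. The observer without its low-pass filters attains equality for every suppression bandwidth. As a consequence, a monic polynomial of degree $m$ with zeros $q_i$ has maximum modulus at least $\prod_i(1+|q_i|^m)^{1/m}$ on the unit circle. This gives the best constant, for the circle, in an inequality of Totik.

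## 1. Introduction

Feedback with an open-loop transfer function $\Gamma$ scales disturbances by the sensitivity function $S=1/(1+\Gamma)$. The sensitivity integrals (Bode, 1945; Freudenberg and Looze, 1985; Mohtadi, 1990) restrict $S$ in terms of the open-loop poles $q_i$. For a stable rational discrete-time loop,

$$
\frac1{2\pi}\int_0^{2\pi}\ln|\tilde S(e^{j\Omega})|\,d\Omega=\ln|\tilde S(\infty)|+\sum_i\ln\max\{1,|q_i|\}. \tag{1}
$$

Only strictly unstable poles appear in the sum. Poles on the stability boundary, which are the ones used to reject periodic disturbances, contribute nothing.

The quasiperiodic disturbance observer (QDOB) of Muramatsu (2025) makes extensive use of such poles. For a disturbance with period $L$ and fundamental frequency $\omega_0=2\pi/L$, its open-loop transfer function is

$$
\Gamma(s)=k\,\frac{1+\Phi(s)}{1-\Phi(s)}\,\frac{\omega_{\rm b}}{s+\omega_{\rm b}},\qquad k=\frac{\omega_{\rm c}L}{2}=\tan\frac{\rho L}{2}. \tag{2}
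$$

Here $\Phi$ is a linear-phase low-pass filter with delay $L$ and cutoff $\omega_{\rm a}$, and $\rho$ is the half-width of each suppression band. Muramatsu (2026) proved that

$$
\lim_{\varepsilon\to0^+}\int_0^\infty\ln|S(\varepsilon+j\omega)|\,d\omega=-\frac{\pi k\omega_{\rm b}}{2}, \tag{3}
$$

together with a discrete-time counterpart. The negative value leaves room to reject harmonics without amplifying other frequencies. It does not depend on $\omega_{\rm a}$, so it sets no limit on the number of rejected harmonics. This suggests a question: *what does one more harmonic cost, and does the QDOB pay more than it must?*

Earlier results do not settle this question. The sensitivity integrals for time-delay systems (Freudenberg and Looze, 1987; Gómez and Goodwin, 1998) have no term for boundary poles. Goodwin et al. (2001, Ch. 8) treat such poles through time-domain constraints. Pipeleers et al. (2008) compute optimal tradeoffs for repetitive controllers with a prescribed delay structure.

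The closest results concern a monic polynomial $P$ of degree $m$ and its maximum modulus $\|P\|_\infty$ on the unit circle. Following Halász (1983), Lachance et al. (1979) showed that the least norm with one zero on the circle is $\sec^{m+1}(\pi/(2m+2))$. Totik (2012), extending Totik and Varjú (2007), proved that $n$ boundary zeros force $\|P\|_\infty\ge1+cn/m$ for some $c>0$, and that this order is sharp. If all zeros lie on the circle, the sharp bound $\|P\|_\infty\ge2$ follows from Visser (1945); Zhang (2026) treats other norms in that case. Rahman and Schmeisser (1974) relate the norm to products of zeros.

This paper proves sensitivity inequalities, in continuous and discrete time, that have a term for every open-loop pole. It identifies the discrete-time cases of equality and relates them to the QDOB. For loops that settle in $m$ samples, the factor $\max\{1,|q_i|\}$ in the peak bound given by (1) is replaced by $(1+|q_i|^m)^{1/m}$. In particular, $\|P\|_\infty\ge2^{n/m}$. A matching construction shows that $\ln 2$ is the best value of $c$.

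## 2. Preliminaries

Let $\mathbb C_+$ and $\mathbb C_-$ be the open right and left half-planes. The open-loop poles are the zeros of $S$, and they are counted with multiplicity. A *null* is an open-loop pole on the stability boundary. A stable loop is *non-amplifying* if $\|S\|_\infty\le1$. Complex coefficients are allowed unless a function is called real.

**Definition 1.** An *all-pass function* is a meromorphic function $\Theta$ on $\mathbb C$ with $|\Theta|\le1$ in $\mathbb C_+$ and $|\Theta(j\omega)|=1$ for real $\omega$. Let $S\not\equiv0$ be meromorphic on $\mathbb C$ and bounded in $\mathbb C_+$. The all-pass function $\Theta$ is a *memory* of $S$ if $S/\Theta$ is bounded in $\mathbb C_-$. Put

$$
\tau(\omega)=-\frac{d}{d\omega}\angle\Theta(j\omega),\qquad \eta(q)=\min\{|\Theta(q)|,\ |\Theta(q)|^{-1}\}. \tag{4}
$$

The group delay $\tau$ is nonnegative, and $\eta=1$ on the imaginary axis. The identity $\Theta(s)\overline{\Theta(-\bar s)}=1$ shows that $\eta(-\bar q)=\eta(q)$. It also shows that $1/\Theta$ is analytic and bounded by one on the closed left half-plane.

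A stable proper rational $S$ with poles $p_i$ has the memory $\prod_i(s+\bar p_i)/(s-p_i)$. A function $S$ bounded in $\mathbb C_+$ *settles within $D$* if its impulse response is supported in $[0,D]$. By the Paley–Wiener theorem, it then has the memory $e^{-Ds}$, for which $\tau=D$ and $\eta(q)=e^{-D|\operatorname{Re}q|}$.

In discrete time, consider

$$
\tilde S(z)=\tilde S(\infty)\prod_{i=1}^m\frac{z-q_i}{z-p_i},\qquad m\ge1,\quad|p_i|<1,\quad\tilde S(\infty)\ne0, \tag{5}
$$

where cancellations are permitted. Define

$$
\tilde\Theta(z)=\prod_{i=1}^m\frac{1-\bar p_iz}{z-p_i},\qquad
\tilde\tau(\Omega)=\sum_{i=1}^m\frac{1-|p_i|^2}{|e^{j\Omega}-p_i|^2}, \tag{6}
$$

and $\tilde\eta=\min\{|\tilde\Theta|,|\tilde\Theta|^{-1}\}$. The group delay $\tilde\tau$ is large near slow closed-loop modes. The loop *settles in $m$ samples* if all $p_i=0$, and then $\tilde\tau=m$.

Removing both low-pass filters from the discretized form of (2) gives the *ideal QDOB*

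$$
\tilde\Gamma=k\,\frac{1+\tilde\Phi}{1-\tilde\Phi},\qquad k>0, \tag{7}
$$

with $\tilde\Phi=z^{-\bar L}$, where $\bar L$ is the period in samples. For any $\tilde\Phi$, (7) is equivalent to

$$
\tilde S=\frac{1-\Psi}{2},\qquad\Psi=\frac{\tilde\Phi-a}{1-a\tilde\Phi},\qquad a=\frac{1-k}{1+k}. \tag{8}
$$

For all-pass $\tilde\Phi$, this is the all-pass notch structure of Regalia et al. (1988).

The QDOB was derived by lifting a signal into cycles of length $L$. The proofs below use the same lifting with $\Theta$ in place of the delay, as in Sarason (1967) and Heuberger et al. (1995). Let $H^2$ be the Hardy space of $\mathbb C_+$ with $\|f\|^2=\frac1{2\pi}\int|f(j\omega)|^2d\omega$. Put

$$
\mathcal K=H^2\ominus\Theta H^2=\{f\in H^2\mid f/\Theta\in H^2(\mathbb C_-)\}. \tag{9}
$$

The spaces $\Theta^c\mathcal K$, $c=0,1,\dots$, are mutually orthogonal. For $\Theta=e^{-Ls}$, they consist of the signals supported in the successive cycles.

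For $g\in H^\infty$ and $f\in\mathcal K$, let $A_gf$ be the orthogonal projection of $gf$ onto $\mathcal K$. Then $\|A_g\|\le\|g\|_\infty$. Also $A_gA_h=A_{gh}$, since $\Theta H^2$ is invariant under multiplication by $H^\infty$. Finally, $\operatorname{vol}(x_1,\dots,x_n)$ denotes the square root of the Gram determinant. See Garnett (1981) for the standard facts on inner and outer functions.

## 3. Waterbed Cost of Harmonics

### 3.1 Main Results

Two lemmas estimate the same volume from opposite sides. The first shows that each open-loop pole forces the response in the first cycle to contract volume. The second bounds the total contraction by a sensitivity integral.

**Lemma 1.** Let $\Theta$ be a memory of $S$, with $\|S\|_\infty\le1$. Let $q_1,\dots,q_n$ be zeros of $S$ in the closed left half-plane, each listed at most as often as its multiplicity. Then there are orthonormal $e_1,\dots,e_n\in\mathcal K$ such that

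$$
\operatorname{vol}(A_Se_1,\dots,A_Se_n)\le\prod_{i=1}^n\frac1{1+\eta(q_i)}.
$$

*Proof.* See Appendix A.

**Lemma 2.** Let $\Theta$ be a memory of an outer function $S$, with $\|S\|_\infty\le1$. Then all orthonormal $e_1,\dots,e_n\in\mathcal K$ satisfy

$$
\ln\operatorname{vol}(A_Se_1,\dots,A_Se_n)\ge\frac1{2\pi}\int_{-\infty}^\infty\tau(\omega)\ln|S(j\omega)|\,d\omega .
$$

*Proof.* See Appendix B.

**Theorem 1.** Let $\Theta$ be a memory of $S$, and let $q_i$ range over all zeros of $S$ in $\mathbb C$. Then

$$
\frac1{2\pi}\int_{-\infty}^\infty\tau(\omega)\ln\frac{\|S\|_\infty}{|S(j\omega)|}\,d\omega\ \ge\ \sum_i\ln\bigl(1+\eta(q_i)\bigr), \tag{10}
$$

where the value $+\infty$ is allowed.

*Proof.* See Appendix C.

**Theorem 2.** Every sensitivity function of the form (5) satisfies

$$
\frac1{2\pi}\int_0^{2\pi}\tilde\tau(\Omega)\ln\frac{\|\tilde S\|_\infty}{|\tilde S(e^{j\Omega})|}\,d\Omega\ \ge\ \sum_{i=1}^m\ln\bigl(1+\tilde\eta(q_i)\bigr). \tag{11}
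$$

Equality holds if and only if $|\tilde S|=|\alpha+\beta\tilde\Theta|$ on the unit circle for some constants $\alpha,\beta$.

*Proof.* See Appendix D.

Each null adds $\ln2$ to the right-hand sides, whatever its frequency and however narrow its notch. Among non-amplifying loops, those that pay exactly this amount have the structure of the ideal QDOB.

**Corollary 1.** Let $\tilde S$ in (5) be real and non-amplifying, with no cancellations, $\tilde S(\infty)>0$, and $n\ge1$ nulls. Then

$$
\int_0^{2\pi}\tilde\tau(\Omega)\ln|\tilde S(e^{j\Omega})|\,d\Omega\le-2\pi n\ln2. \tag{12}
$$

Equality holds if and only if $\tilde\Gamma$ has the form (7), with $\tilde\Phi$ a stable, strictly proper, rational all-pass function. In particular, the ideal QDOB attains equality for every $\rho\in(0,\pi/L)$.

*Proof.* See Appendix E.

The weights can be removed by bounding the group delay.

**Corollary 2.**

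(a) If $\tilde S$ in (5) has $n$ nulls and $\tilde\tau\le D$, then

$$
\frac{\|\tilde S\|_\infty}{|\tilde S(\infty)|}\ge\prod_{i=1}^m\bigl(1+\tilde\eta(q_i)\bigr)^{1/D}\ge2^{n/D}. \tag{13}
$$

If the loop settles in $m$ samples, then

$$
\frac{\|\tilde S\|_\infty}{|\tilde S(\infty)|}\ge\prod_{i=1}^m\bigl(1+|q_i|^m\bigr)^{1/m}. \tag{14}
$$

(b) Let $S$ be real and non-amplifying, with finite high-frequency gain $K=\lim_{x\to+\infty}x\Gamma(x)$. If $S$ has a memory with $\tau\le D$, then it has at most $KD/(2\ln2)$ nulls. If $S$ settles within $D$, then

$$
K\ge\frac2D\sum_i\ln\bigl(1+e^{D\operatorname{Re}q_i}\bigr). \tag{15}
$$

*Proof.* See Appendix E.

The classical bounds correspond to the large-$m$ and large-$D$ limits of the individual terms in (14) and (15). For a finite settling time, boundary and stable poles are charged as well. For example, a strictly proper loop has $\tilde S(\infty)=1$. If it nulls $n$ frequencies and settles in $m$ samples, its peak is at least $2^{n/m}$.

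The next theorem shows that the constant $\ln2$ remains sharp when only the first $N$ harmonics are rejected.

**Theorem 3.** For each $\epsilon\in(0,1/2)$, there are constants $C,C'>0$ such that the following holds for every integer $N>2C$. Put

$$
E_N=2N\ln\frac2{1-\epsilon}+C'\ln N .
$$

(a) There is a real non-amplifying $S$ that settles within $(1+\epsilon)L$, vanishes at $jl\omega_0$ for all integers $|l|\le N$, and has $K\le2E_N/L$. Moreover, $|S(j\omega)|\le|\sin(L\omega/2)|$ for $|\omega|\le(N-C)\omega_0$.

(b) For every integer $\bar L>2N+1$, there is a real non-amplifying $\tilde S$ that settles in at most $(1+\epsilon)\bar L$ samples, vanishes at $e^{2\pi jl/\bar L}$ for all integers $|l|\le N$, and has $\tilde S(\infty)\ge e^{-E_N/\bar L}$.

*Proof.* See Appendix F.

**Remark 1.** Inequality (14) has a short independent proof, which also covers multivariable loops. Let $\tilde S(z)=\sum_{l=0}^mH_lz^{-l}$ be a $d\times d$ matrix with $\det H_0\ne0$, and write $\det\tilde S=\det H_0\prod_i(1-q_i/z)$. Let $Z$ be the $m\times m$ cyclic shift with corner entry $\zeta$.

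The lifted matrix $\sum_lH_l\otimes Z^l$ has the form $A+\zeta B$. For $|\zeta|=1$, $Z$ is unitary, and its eigenvalues are the $m$th roots of $\zeta$. Hence

$$
\|A+\zeta B\|\le\|\tilde S\|_\infty,\qquad\det(A+\zeta B)=(\det H_0)^m\prod_i(1-q_i^m\zeta).
$$

The generalized Schur decomposition (Moler and Stewart, 1973) makes $A$ and $B$ simultaneously triangular by unitary equivalence. Their diagonal entries then satisfy $|a_l|+|b_l|\le\|\tilde S\|_\infty$. Multiplying these inequalities gives

$$
|\det H_0|^m\prod_i(1+|q_i|^m)\le\|\tilde S\|_\infty^{dm}.
$$

### 3.2 Examples

Table 1 evaluates (11) in closed form for four loops. Here $\xi=z^{-\bar L}$, $0<r<1$, and $a$ is given by (8). The second row shows that the term for poles off the boundary is also exact.

**Table 1.** The two sides of (11), divided by $\bar L$.

| Loop | Left-hand side | Right-hand side |
|---|---|---|
| Ideal QDOB | $\ln2$ | $\ln2$ |
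| (7) with $\tilde\Phi=r\xi$ | $\ln\dfrac{(1+r)(1-ar)}{1-ar^2}$ | $\ln\dfrac{(1+r)(1-ar)}{1-ar^2}$ |
| $\tilde S=(1-\xi)(1+\xi/3)$ | $\ln(64/27)$ | $\ln(60/27)$ |
| $\tilde S=(1-\xi)^2$ | $\ln16$ | $\ln4$ |

For the ideal QDOB, the unweighted integral is $-2\pi\ln(1+k)$, which tends to zero as the notches narrow. At the same time, $\max\tilde\tau=\bar L\max\{k,1/k\}$ grows. The area saved is paid for in slower transients, and the weighted integral remains $-2\pi\bar L\ln2$.

Next, consider the discrete-time QDOB with both filters and sampling time $T$. It has $\tilde\Gamma(\infty)=k\omega_{\rm b}T/(1+\omega_{\rm b}T)$. Whenever it is stable and non-amplifying, (13) gives

$$
\sum_i\ln\bigl(1+\tilde\eta(q_i)\bigr)\le\Bigl(\max_\Omega\tilde\tau\Bigr)\ln\Bigl(1+\frac{\omega_{\rm b}\omega_{\rm c}LT}{2+2\omega_{\rm b}T}\Bigr). \tag{16}
$$

The last logarithm is $-1/(2\pi)$ times the discrete-time integral of Muramatsu (2026). Thus, for a given bound on the group delay, that integral does limit the number of rejected harmonics.

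In Theorem 3(a), $|\sin(L\omega/2)|$ is the sensitivity gain of (2) without its filters, for $\rho=\omega_0/4$. The constructed loop therefore has exact nulls, no amplification, and wide notches at all but a bounded number of the targeted harmonics.

Let $K_{N,\epsilon}$ be the infimum of $K$ over real non-amplifying loops that null the harmonics $|l|\le N$ and settle within $(1+\epsilon)L$. Corollary 2(b) and Theorem 3(a) show that

$$
\frac{2\ln2}{\pi(1+\epsilon)}\le\frac{K_{N,\epsilon}}{N\omega_0}\le\frac2\pi\ln\frac2{1-\epsilon}+O_\epsilon\Bigl(\frac{\ln N}N\Bigr). \tag{17}
$$

For small $\epsilon$ and large $N$, the required gain is about $0.44$ times the highest rejected frequency. In comparison, (2) with $\rho=\omega_0/4$ has $K=\omega_{\rm b}$ and is tuned with $\omega_{\rm b}\gg\omega_{\rm a}$. Nominal non-amplification does not by itself require so large a gain.

Finally, the results determine the constant in the polynomial problem of Section 1.

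**Proposition 1.** Let $\mu(m,n)$ be the least value of $\ln\|P\|_\infty$ over monic polynomials of degree $m$ with at least $n$ zeros on the unit circle. Then $\mu(m,n)\ge(n/m)\ln2$, and

$$
\mu(m,n)=(1+o(1))\,\frac nm\ln2\qquad(n\to\infty),
$$

uniformly in $m\ge n$.

*Proof.* For the lower bound, apply (14) to $z^{-m}P(z)$. For the upper bound, fix $\epsilon$, and put $N=\lfloor n/2\rfloor$ and $\bar L=\lfloor m/(1+\epsilon)\rfloor$. If $\bar L>2N+1$, take $P=z^m\tilde S/\tilde S(\infty)$ from Theorem 3(b). Otherwise $m<(1+\epsilon)(n+2)$, and we take $P=z^{m-n}(z^n-1)$. Let $n\to\infty$ and then $\epsilon\to0$. ∎

## 4. Conclusion

Open-loop poles on the stability boundary are absent from the Bode-like integrals of the QDOB, but they have a cost. Once the integral is weighted by the closed-loop group delay, each null requires at least $2\pi\ln2$. The ideal discrete-time QDOB pays exactly this amount for every suppression bandwidth. For finite settling times, the inequalities give bounds on the sensitivity peak and high-frequency gain with best possible constants.

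The results concern the nominal loop. The assumptions of Theorem 1 have not been verified here for the continuous-time QDOB with its multistage filter; the statements about the filtered QDOB use its discrete-time form. The exact value of $\mu(m,n)$ for general $1<n<m$ and the additional cost of robustness to modeling errors are not determined.

## Appendix A. Proof of Lemma 1

For $1\le i\le n$, put

$$
r_i(s)=\prod_{l=1}^i\frac1{s-q_l},\qquad\lambda_i=\frac1{\Theta(q_i)},
$$

so that $|\lambda_i|=\eta(q_i)$. Let $\pi_i$ be the polynomial of degree less than $i$ that interpolates $1/\Theta$ at $q_1,\dots,q_i$, with derivatives at repeated points. Define

$$
v_i=(1-\pi_i\Theta)r_i,\qquad w_i=Sr_i .
$$

The functions $v_i/\Theta=(1/\Theta-\pi_i)r_i$ and $w_i/\Theta=(S/\Theta)r_i$ are analytic on the closed left half-plane, because all poles of $r_i$ cancel. They are $O(1/|s|)$ there. Likewise, $v_i$ and $w_i$ are analytic and $O(1/|s|)$ on the closed right half-plane. By (9), $v_i,w_i\in\mathcal K$.

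Let $\mathcal W_i=\operatorname{span}\{w_1,\dots,w_i\}$ and $\mathcal W_0=\{0\}$. The space $\mathcal W_i$ has dimension $i$ and consists of the products of $w_i$ with polynomials of degree less than $i$. Since $\pi_i(q_i)=\lambda_i$,

$$
Sv_i=w_i-\Theta\,\pi_iw_i,\qquad\pi_iw_i\in\lambda_iw_i+\mathcal W_{i-1}. \tag{A.1}
$$

In particular, $A_Sv_i=w_i$, so the $v_i$ are linearly independent.

Apply the Gram–Schmidt process to $(v_i)$ and $(w_i)$, and call the resulting orthonormal systems $(e_i)$ and $(f_i)$. By (A.1), there are scalars $t_i$ such that

$$
Se_i=x_i+\Theta y_i,\qquad x_i\in t_if_i+\mathcal W_{i-1},\qquad y_i\in-\lambda_it_if_i+\mathcal W_{i-1}. \tag{A.2}
$$

Since $x_i=A_Se_i$, the triangular form gives

$$
\operatorname{vol}(A_Se_1,\dots,A_Se_n)=\prod_{i=1}^n|t_i|. \tag{A.3}
$$

For $|\zeta|=1$ and an integer $R\ge1$, repeat $e_i$ over $R+1$ cycles:

$$
u=\sum_{c=0}^R\zeta^{-c}\Theta^ce_i,\qquad\|u\|^2=R+1.
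$$

For $1\le c\le R$, the component of $Su$ in $\Theta^c\mathcal K$ is $\zeta^{-c}\Theta^c(x_i+\zeta y_i)$. By (A.2), its norm is at least $|t_i||1-\zeta\lambda_i|$. Therefore

$$
R\,|t_i|^2|1-\zeta\lambda_i|^2\le\|Su\|^2\le R+1. \tag{A.4}
$$

Choose $\zeta$ with $|1-\zeta\lambda_i|=1+|\lambda_i|$, and let $R\to\infty$. Then

$$
|t_i|\le\frac1{1+\eta(q_i)}. \tag{A.5}
$$

Together with (A.3), this proves the lemma. ∎

## Appendix B. Proof of Lemma 2

The reproducing kernel of $\mathcal K$ at $w\in\mathbb C_+$ is $(1-\overline{\Theta(w)}\Theta(s))/(s+\bar w)$. For orthonormal $u_1,\dots,u_n\in\mathcal K$, Bessel's inequality gives

$$
\sum_i|u_i(w)|^2\le\frac{1-|\Theta(w)|^2}{2\operatorname{Re}w}.
$$

Let $w$ tend horizontally to $j\omega$. By the Cauchy–Riemann equations, the right-hand side tends to $\tau(\omega)$. Hence

$$
\sum_i|u_i(j\omega)|^2\le\tau(\omega)\quad\text{for almost every }\omega. \tag{B.1}
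$$

For an integer $\nu\ge1$, put

$$
h_\nu(\omega)=\min\bigl\{-\ln|S(j\omega)|,\ \max\{\nu-|\omega|,0\}\bigr\},\qquad
g_\nu(s)=\frac1\pi\int_{-\infty}^\infty\frac{h_\nu(\omega)}{s-j\omega}\,d\omega .
$$

The function $h_\nu$ is nonnegative, Lipschitz, and compactly supported. Thus $g_\nu\in H^\infty$ and $\operatorname{Re}g_\nu(j\omega)=h_\nu(\omega)$.

Let $V(t)>0$ be the volume of the vectors $\exp(-tA_{g_\nu})e_i$. At a fixed $t$, let $(u_i)$ be an orthonormal basis of their span. Jacobi's formula for the derivative of the Gram determinant, followed by (B.1), gives

$$
\frac{d}{dt}\ln V(t)=-\sum_i\operatorname{Re}\langle A_{g_\nu}u_i,u_i\rangle
=-\frac1{2\pi}\int h_\nu\sum_i|u_i|^2\,d\omega
\ge-\frac1{2\pi}\int\tau h_\nu\,d\omega .
$$

We have $V(0)=1$ and $\exp(-A_{g_\nu})=A_{S_\nu}$, where $S_\nu=e^{-g_\nu}$. Integration over $0\le t\le1$ yields

$$
\ln\operatorname{vol}(A_{S_\nu}e_1,\dots,A_{S_\nu}e_n)\ge\frac1{2\pi}\int\tau\ln|S|\,d\omega . \tag{B.2}
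$$

The functions $S_\nu$ are outer and bounded by one, and their boundary moduli decrease to $|S|$. By the integral formula for outer functions, they converge to $S$ pointwise in $\mathbb C_+$ after multiplication by unimodular constants. These constants do not affect (B.2).

It follows that $S_\nu e_i\to Se_i$ weakly in $H^2$. The norms converge by dominated convergence, so the convergence is strong. Letting $\nu\to\infty$ in (B.2) proves the lemma. ∎

## Appendix C. Proof of Theorem 1

Scale $S$ so that $\|S\|_\infty=1$, and write $S=IS_{\rm o}$ with $I$ inner and $S_{\rm o}$ outer. Since $S$ is analytic across the imaginary axis, $I$ is a delay times a Blaschke product whose zeros have no finite accumulation point. Hence $I$ is all-pass in the sense of Definition 1. The function $S_{\rm o}/\Theta=(S/\Theta)/I$ is bounded in $\mathbb C_-$, so $\Theta$ is a memory of $S_{\rm o}$.

Replacing $S$ by $S_{\rm o}$ does not change the left-hand side of (10) or the nulls. Now let $q\in\mathbb C_-$ satisfy $\eta(q)>0$. Then $\Theta$ is finite at $q$, so $S=\Theta\cdot(S/\Theta)$ is analytic there. The order of the zero of $S_{\rm o}$ at $q$ is therefore the sum of the orders of the zeros of $S$ at $q$ and $-\bar q$. Since $\eta(q)=\eta(-\bar q)$, the right-hand side of (10) is also unchanged.

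We may thus assume that $S$ is outer. All its zeros then lie in the closed left half-plane. For any finite list of them, Lemmas 1 and 2 give

$$
\frac1{2\pi}\int\tau\ln|S|\,d\omega\le\sum_{i=1}^n\ln|t_i|\le-\sum_{i=1}^n\ln\bigl(1+\eta(q_i)\bigr), \tag{C.1}
$$

with $t_i$ from (A.2). Exhausting the zeros proves (10). If there are no zeros, (10) holds because its integrand is nonnegative. ∎

## Appendix D. Proof of Theorem 2

Choose a point $z_0$ on the unit circle with $\tilde S(z_0)\ne0$, and substitute $z=z_0(s+1)/(s-1)$. This maps $\mathbb C_+$ onto the exterior of the unit disk, including infinity. It transforms $\tilde S$ and $\tilde\Theta$ into a function $S$ and a memory $\Theta$, with $\tau\,d\omega=\tilde\tau\,d\Omega$. Cancelled zeros in (5) have $\tilde\eta=0$. Hence (11) follows from Theorem 1.

Suppose that $|\tilde S|=|\alpha+\beta\tilde\Theta|$ on the circle. By Appendix C, both sides of (11) depend only on $\tilde\Theta$ and this boundary modulus. Since $|\alpha+\beta\tilde\Theta|=|\bar\beta+\bar\alpha\tilde\Theta|$ there, we may take $\tilde S=\alpha+\beta\tilde\Theta$ with $|\beta|\le|\alpha|$.

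The function $\tilde\Theta$ covers the circle $m$ times, with angular speed $\tilde\tau$. Thus $\|\tilde S\|_\infty=|\alpha|+|\beta|$, and Jensen's formula shows that the left-hand side of (11) is $m\ln(1+|\beta/\alpha|)$. Each of the $m$ zeros has $\tilde\eta=|\beta/\alpha|$, so equality holds.

Conversely, suppose that equality holds. We may assume that $\tilde S$ is outer and $\|\tilde S\|_\infty=1$. If all $\tilde\eta(q_i)$ vanish, then $|\tilde S|=1$ on the circle, and we are done.

Otherwise, order the zeros so that $\lambda_1=1/\tilde\Theta(q_1)\ne0$. Let $\zeta$ be the unimodular number with $|1-\zeta\lambda_1|=1+|\lambda_1|$, and choose $z_0$ so that also $\tilde\Theta(z_0)\ne\zeta$. Equality in (C.1), with all zeros listed, forces equality in (A.5) for $i=1$. Then (A.4) gives $\|u\|^2-\|Su\|^2\le1$, that is,

$$
\frac1{2\pi}\int(1-|S|^2)\,|e_1|^2\,\Bigl|\sum_{c=0}^R(\Theta/\zeta)^c\Bigr|^2d\omega\le1\quad\text{for all }R. \tag{D.1}
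$$

Near a point where $\Theta=\zeta$, the last factor is at least $R^2/4$ on an interval with length of order $1/R$. Thus (D.1) forces $(1-|S|^2)|e_1|^2$ to vanish at that point. The function $e_1$ is a nonzero multiple of $(1-\lambda_1\Theta)r_1$, which does not vanish there. Therefore $|\tilde S|=1$ at all $m$ distinct points of the circle where $\tilde\Theta=\zeta$.

Let $Q(z)=\prod_i(z-p_i)$. On the circle, both $|Q|^2(1-|\tilde S|^2)$ and $|Q|^2|\tilde\Theta-\zeta|^2$ are nonnegative trigonometric polynomials of degree at most $m$. Both have double zeros at these $m$ points, so they are proportional. Hence

$$
|\tilde S|^2=1-b\,|\tilde\Theta-\zeta|^2
$$

for a constant $b$. The right-hand side is a nonnegative trigonometric polynomial of degree at most one in the phase of $\tilde\Theta$. By the Fejér–Riesz theorem, it equals $|\alpha+\beta\tilde\Theta|^2$ for some $\alpha,\beta$. ∎

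## Appendix E. Proofs of Corollaries 1 and 2

*Corollary 1.* Inequality (12) follows from (11) and $\|\tilde S\|_\infty\le1$. Equality requires $\|\tilde S\|_\infty=1$ and equality in (11). Since there is a null, Theorem 2 then gives $|\alpha|=|\beta|=1/2$. All $m$ zeros therefore lie on the circle, and

$$
\tilde S=\sigma'(1-\sigma\tilde\Theta)/2,\qquad|\sigma|=|\sigma'|=1.
$$

Both $\tilde S$ and $\tilde\Theta$ are real, so $\sigma,\sigma'\in\{\pm1\}$. Since $|\tilde\Theta(\infty)|<1$ and $\tilde S(\infty)>0$, we have $\sigma'=1$. Put

$$
\Psi=\sigma\tilde\Theta,\qquad a=-\Psi(\infty),\qquad\tilde\Phi=\frac{\Psi+a}{1+a\Psi}.
$$

Then $\tilde\Phi$ is stable, strictly proper, and all-pass, and (8) holds with $k=(1-a)/(1+a)>0$.

Conversely, for such a $\tilde\Phi$, the function $\Psi$ in (8) is a stable all-pass function with the same poles as $\tilde S$. It is therefore a unimodular multiple of $\tilde\Theta$. Hence $\|\tilde S\|_\infty=1$ and $n=m$, and Theorem 2 gives equality. ∎

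*Corollary 2(a).* The integrand of (11) is nonnegative, so $\tilde\tau$ may be replaced by $D$. Substituting (1) gives

$$
\ln\frac{\|\tilde S\|_\infty}{|\tilde S(\infty)|}\ge\sum_i\Bigl[\ln\max\{1,|q_i|\}+\frac1D\ln\bigl(1+\tilde\eta(q_i)\bigr)\Bigr].
$$

This implies (13). If $\tilde\Theta=z^{-m}$ and $D=m$, the bracket equals $m^{-1}\ln(1+|q_i|^m)$, which proves (14).

*Corollary 2(b).* Since $K$ is finite, $S(x)\to1$ and $-x\ln|S(x)|\to K$ as $x\to+\infty$. In particular, $\|S\|_\infty=1$. The inner–outer factorization gives

$$
-x\ln|S(x)|\ge\frac1\pi\int\frac{x^2}{x^2+\omega^2}\ln\frac1{|S(j\omega)|}\,d\omega+\sum_{\operatorname{Re}q_i>0}x\ln\Bigl|\frac{x+\bar q_i}{x-q_i}\Bigr|.
$$

Every term is nonnegative. By Fatou's lemma and Theorem 1,

$$
K\ge\frac1\pi\int\ln\frac1{|S|}\,d\omega+2\sum_i\max\{\operatorname{Re}q_i,0\}
\ge\frac2D\sum_i\Bigl[\ln\bigl(1+\eta(q_i)\bigr)+D\max\{\operatorname{Re}q_i,0\}\Bigr].
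$$

Each null contributes $\ln2$ to the last sum. For $\Theta=e^{-Ds}$, the bracket equals $\ln(1+e^{D\operatorname{Re}q_i})$. ∎

## Appendix F. Proof of Theorem 3

We construct the squared gain and then factorize it. As in Beurling's extremal function (see Vaaler, 1985), the starting point is the identity

$$
\sum_{l\in\mathbb Z}\frac4{(x-2\pi l)^2}=\frac1{\sin^2(x/2)}. \tag{F.1}
$$

Let $\phi(x)$ be the multiple of $(\sin(\epsilon x/4)/x)^4$ with integral $2\pi$. It has exponential type $\epsilon<1$, so Poisson summation gives $\sum_l\phi(x-2\pi l)=1$. Choose an integer $C\ge1$, depending only on $\epsilon$, such that

$$
\phi(x)\le\frac4{x^2}\quad(|x|\ge\pi C),\qquad
\sum_{l:\,|x-2\pi l|\ge\pi C}\frac4{(x-2\pi l)^2}\le\epsilon\quad(x\in\mathbb R). \tag{F.2}
$$

For (a), let $\mathcal H=\{-N,\dots,N\}$ and $\mathcal H'=\{-N+C,\dots,N-C\}$. For (b), add $\bar L\mathbb Z$ to both sets. Define

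$$
U(x)=\sum_{l\notin\mathcal H}\frac4{(x-2\pi l)^2},\qquad W(x)=\sum_{l\in\mathcal H'}\phi(x-2\pi l),
$$

$$
G(x)=\sin^2(x/2)\,\bigl[U(x)+(1-\epsilon)W(x)\bigr].
$$

The function $G$ is even, is nonnegative on $\mathbb R$, and vanishes on $2\pi\mathcal H$. It is entire of exponential type at most $1+\epsilon$, since its partial sums have that type and are uniformly bounded on $\mathbb R$.

*Upper bound on the gain.* The sets $2\pi(\mathbb Z\setminus\mathcal H)$ and $2\pi\mathcal H'$ are more than $2\pi C$ apart. Every real $x$ is therefore at least $\pi C$ away from one of them.

If $x$ is that far from the first set, then $U\le\epsilon$ and $W\le1$, so $G\le\sin^2(x/2)$. This includes all $|x|\le2\pi(N-C)$. If $x$ is that far from the second set, then (F.1) and (F.2) give $U+W\le1/\sin^2(x/2)$. Hence $G\le1$ on $\mathbb R$.

*The logarithmic integral.* Let $J=\int\ln(1/G)\,dx$, taken over $\mathbb R$ for (a) and over $|x|\le\pi\bar L$ for (b). Divide this range into three parts.

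1. If $|x|\le2\pi(N-2C)$, then (F.2) gives $W\ge1-\epsilon$. Hence $G\ge(1-\epsilon)^2\sin^2(x/2)$. The mean of $-\ln\sin^2(x/2)$ is $\ln4$, so this part contributes at most $8\pi N\ln(2/(1-\epsilon))$.

2. If $2\pi(N-2C)\le|x|\le2\pi(N+C)$, we use $\pm(N+1)\notin\mathcal H$ to obtain
$$
G(x)\ge\frac{4\sin^2(x/2)}{(|x|-2\pi(N+1))^2}.
$$
The contribution is bounded by a constant depending only on $C$.

3. If $|x|\ge2\pi(N+C)$, then (F.1) and (F.2) give
$$
1-G(x)\le\sum_{l\in\mathcal H}\frac4{(x-2\pi l)^2}\le\epsilon<\frac12 .
$$
Thus $\ln(1/G)$ is at most twice this sum. After unfolding the periodic sum in case (b), the contribution is at most
$$
\sum_{|l|\le N}\int_{|x|\ge2\pi(N+C)}\frac{8\,dx}{(x-2\pi l)^2}
\le\sum_{|l|\le N}\frac{8}{\pi(N+C-|l|)}=O(\ln N).
$$

Consequently, $J\le4\pi E_N$ for a suitable $C'$ depending only on $\epsilon$.

*Factorization for (a).* Define the real outer function

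$$
S(s)=\exp\Bigl(\frac1{2\pi}\int_{-\infty}^\infty\frac{\ln G(L\omega)}{s-j\omega}\,d\omega\Bigr).
$$

It satisfies $|S(j\omega)|^2=G(L\omega)$, and dominated convergence gives $K=J/(2\pi L)\le2E_N/L$.

Let $D=(1+\epsilon)L$. The function $e^{-Ds}G(-jLs)$ belongs to $H^\infty$. Its quotient by the outer function $S$ has the bounded boundary values $e^{-jD\omega}S(-j\omega)$. By Smirnov's theorem, this quotient also belongs to $H^\infty$. The impulse response of $S$ and its reflection about $D/2$ are thus both causal, so $S$ settles within $D$. The nulls and the gain bounds follow from those of $G$.

*Factorization for (b).* The function $G(\bar L\Omega)$ is $2\pi$-periodic and has exponential type at most $(1+\epsilon)\bar L$. It is therefore an even trigonometric polynomial of at most that degree. The Fejér–Riesz theorem gives a real polynomial $\tilde S$ in $z^{-1}$ of the same degree, with no zeros in $|z|>1$, such that $\tilde S(\infty)>0$ and $|\tilde S(e^{j\Omega})|^2=G(\bar L\Omega)$. By (1),

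$$
\ln\tilde S(\infty)=-\frac{J}{4\pi\bar L}\ge-\frac{E_N}{\bar L}.
$$

This completes the proof. ∎
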